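\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\tip}{\mathbf{T}}
\newcommand{\alc}{\mathcal{ALC}}
\newcommand{\el}{\mathcal{EL}^{\bot}}
\newcommand{\asp}{\mathcal{A}}
\newcommand{\emme}{\mathcal{M}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\Rk}{\mathrm{Rk}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\sub}{\mathit{sub}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\isa}{\sqsubseteq}

\title{Typicality for Sets of Aspects in DLs:\\ Axiomatization, Closure and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Typicality for Sets of Aspects in DLs}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Multipreference semantics rank individuals separately for each aspect. We study the extension of $\alc$ with typicality operators for combinations of aspects. For finite TBoxes in which typicality occurs only in inclusions $\tip(C)\isa D$, we prove two results. First, the usual KLM calculus, with two rules that mix aspects, is sound and complete for Pareto combinations. Second, for all monotone combinations based on aspectwise comparisons, including those with a fixed specificity order, rational closure generalizes to a construction that is sound and complete for a minimal model semantics. It takes exponential time, and polynomially many $\alc$ tests when the number of aspects is fixed. If typicality may also occur on the right of inclusions, entailment with Pareto operators is decidable for two aspects and undecidable for three, even without roles.
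\end{abstract}

\section{Introduction}

The preferential approach to exceptions in Description Logics (DLs) rests on two results. Entailment over ranked models is axiomatized by the KLM postulates \cite{KLM,LM}. Moreover, a knowledge base has a canonical way of making everything as typical as possible, and its consequences are computed by rational closure \cite{LM,CS,AIJ15}. Both results concern a single scale of typicality, and a single scale blocks inheritance. Suppose that

\begin{quote}\em
penguins are birds; birds normally fly and normally have nice feathers; penguins normally do not fly.
\end{quote}

\noindent Penguins are then atypical birds, and rational closure says nothing about their feathers.

Giordano and Gliozzi \cite{GG18}, building on \cite{Gliozzi}, respond by giving each \emph{aspect} its own ranking and combining the rankings. They obtain a closure, the MP-closure, which approximates their semantics from below. Their language has a single typicality operator, and they leave open the extension with operators that refer to the aspects. This raises a basic question about the multipreference approach: \emph{what is the logic of typicality with several aspects, and how much of the theory for one ranking survives?}

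We answer this question for finite TBoxes. For a set $S$ of aspects, $\tip_S(C)$ selects the instances of $C$ that are Pareto optimal for the aspects in $S$. Singletons give the operators suggested in \cite{GG18}, and the set of all aspects gives a global operator. We also allow other combinations, such as those in which more specific aspects override less specific ones. A knowledge base is \emph{standard} if, as in \cite{GG18}, typicality occurs only in inclusions $\tip(C)\isa D$ between $\alc$ concepts.

\begin{enumerate}
\item For standard knowledge bases with Pareto operators, a finite set of rule schemes is complete, whatever the number of aspects. Only two rules relate different operators (Theorem~\ref{thm:complete}). The proof builds countermodels by arranging smaller ones in a Condorcet cycle.
\item For standard knowledge bases with arbitrary combinations (Definition~\ref{def:comb}), rational closure generalizes to a closure with vectors as ranks. It is sound \emph{and complete} for its minimal model semantics and invariant under logical equivalence. It stays in \textsc{ExpTime}. For a fixed number of aspects it needs polynomially many $\alc$ tests, and it is tractable for $\el$ (Theorem~\ref{thm:closure}).
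\item If inclusions $C\isa\tip_S(D)$ are also allowed, entailment is undecidable with three aspects, without roles and without nesting. So this language has no complete effective calculus. With two aspects, entailment for Pareto operators is decidable (Theorem~\ref{thm:undec}).
\end{enumerate}

As in the later concept-wise semantics \cite{GTD}, our combined preferences are \emph{defined} from the aspects and need not be modular. In \cite{GG18} the global preference is instead a modular relation constrained by the aspects. Our closure therefore has its own semantics, and we do not claim that it captures the S-enriched semantics of \cite{GG18}.

Section~\ref{sec:rc} recalls rational closure and Section~\ref{sec:sem} introduces the logic. Sections~\ref{sec:calc}, \ref{sec:closure} and~\ref{sec:undec} prove the three results. Sections~\ref{sec:related} and~\ref{sec:concl} discuss related work and open questions.

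\section{Rational Closure with One Ranking}\label{sec:rc}

$\alc$ concepts are built from concept names and $\top$ by $\neg$, $\sqcap$ and $\exists\rho.C$, where $\rho$ is a role name. The other constructors are abbreviations. In the logic of \cite{AIJ15}, every domain element has a rank, and $\tip(C)$ denotes the instances of $C$ of least rank. Given a knowledge base $K$, rational closure assigns to $C$ the least rank $\mathit{rank}(C)$ that an instance of $C$ has in a model of $K$, or $\infty$ if there is no such instance. It accepts $\tip(C)\isa D$ when $\mathit{rank}(C)<\mathit{rank}(C\sqcap\neg D)$ or $\mathit{rank}(C)=\infty$. The ranks are computed from a sequence $E_0\supseteq E_1\supseteq\cdots$, where $E_i$ collects the inclusions that elements of rank $i$ cannot violate.

Our proofs use the following standard facts.
\begin{itemize}
\item Concept satisfiability with respect to a TBox is \textsc{ExpTime}-complete in $\alc$ \cite{DLbook}. Subsumption with respect to a TBox is in \textsc{PTime} in $\el$ \cite{BBL}.
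\item (Dickson's lemma.) Order $\nat^k$ componentwise by $\le$. Every infinite sequence has terms $v^i\le v^j$ with $i<j$, and every subset has finitely many minimal elements.
\item Post's correspondence problem, with nonempty words, is $\Sigma^0_1$-complete \cite{Post}.
\end{itemize}

\section{Preferential Semantics for Sets of Aspects}\label{sec:sem}

Let $\asp$ be a set of $k\ge1$ aspects. A vector $v\in\nat^\asp$ gives a rank $v_a$ for each aspect $a$. Lower ranks are more typical.

\begin{definition}[Combination]\label{def:comb}
A \emph{combination} $G$ is a nonempty, irreflexive and transitive relation $<_G$ on $\nat^\asp$ such that
\begin{quote}
{\rm(IM)} if $u<_Gv$ and $\sgn(u'_a-v'_a)\le\sgn(u_a-v_a)$ for all $a\in\asp$, then $u'<_Gv'$.
\end{quote}
For $\emptyset\ne S\subseteq\asp$, the \emph{Pareto combination} $<_S$ is defined by: $u<_Sv$ iff $u_a\le v_a$ for all $a\in S$, and $u_a<v_a$ for some $a\in S$.
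\end{definition}

Condition (IM) says that a comparison depends only on the comparisons in the single aspects, and depends on them monotonically. It also holds for the \emph{prioritized} combinations \cite{ARS,GTD}. These are given by a strict specificity order on the aspects: $u<v$ iff $u\ne v$ and, whenever $u_a>v_a$, some aspect $b$ more specific than $a$ has $u_b<v_b$.

By (IM), $u'\le u<_Gv\le v'$ implies $u'<_Gv'$. Also, $u<_Gv$ whenever $u_a<v_a$ for all $a$. Every combination is well-founded: in an infinite descending chain, Dickson's lemma would give $v^j<_Gv^i\le v^j$, against irreflexivity.

We extend $\alc$ with a concept constructor $\tip_G(C)$ for each combination $G$.

\begin{definition}[Interpretation]
An interpretation is a triple $\emme=\langle\Delta,r,I\rangle$, where $\langle\Delta,I\rangle$ is an $\alc$ interpretation and $r:\Delta\to\nat^\asp$. We write $x<_Gy$ for $r(x)<_Gr(y)$, and let $\tip_G(C)^I$ be the set of $<_G$-minimal elements of $C^I$.
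\end{definition}

A knowledge base $K$ is a finite set of inclusions between concepts. We write $K\models F$ if the inclusion $F$ holds in all models of $K$. An inclusion is \emph{standard} if it is a \emph{strict} inclusion $C\isa D$ or a \emph{typicality} inclusion $\tip_G(C)\isa D$, with $C,D$ in $\alc$. An element \emph{violates} $\tip_G(C)\isa D$ if it belongs to $C\sqcap\neg D$. By definition,
\begin{equation}\label{eq:wit}
\emme\models\tip_G(C)\isa D\quad\text{iff}\quad\text{every violating $x$ has some $y\in C^I$ with $y<_Gx$.}
\end{equation}
We call such a $y$ a \emph{witness}. In complexity statements, the aspects are listed in the input, and combinations are given so that $u<_Gv$ can be tested in polynomial time.

\begin{proposition}\label{prop:fmp}
If $K\not\models F$, where typicality may occur anywhere, there is a finite countermodel. If all the combinations in $K$ and $F$, except at most one, are single aspects, there is a countermodel of exponential size.
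\end{proposition}

\begin{proof}
Let $\emme$ be a countermodel, and let $\sub$ be the set of the $n$ subconcepts of $K$ and $F$. The \emph{type} of an element records which members of $\sub$ it satisfies. Suppose that $\Delta'\subseteq\Delta$ contains
\begin{itemize}
\item an element of each type realized in $\emme$, and
\item for each $\tip_G(C)\in\sub$ and each $x\in\Delta'$ in $C^I\setminus\tip_G(C)^I$, some $y\in C^I$ with $y<_Gx$.
\end{itemize}
Restrict ranks and concept names to $\Delta'$. Let $y$ be a $\rho$-successor of $x$ if $x$ has in $\emme$ a $\rho$-successor with the type of $y$. By induction on concepts, every element keeps its type, so we obtain a countermodel.

For a finite $\Delta'$, take one element per type and, for each $C\in\sub$, one instance of $C$ for each $\le$-minimal vector of $r(C^I)$.

Now let $G$ be the only combination that may differ from a single aspect. Start with one element per type. This includes an instance of each nonempty $\tip_{\{a\}}(C)\in\sub$, which lies below all the non-minimal instances of $C$. Whenever a chosen $x$ is in $C^I\setminus\tip_G(C)^I$ with $\tip_G(C)\in\sub$, choose some $y\in\tip_G(C)^I$ below $x$, and continue from $y$. A branch of this process descends in $<_G$, so it uses each $C$ at most once. Hence $|\Delta'|\le2^n(n+1)^n$.
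\qed
\end{proof}

The same proof works for ordinal ranks. Entailment is therefore unchanged if aspects are arbitrary well-founded modular orders, as in \cite{GG18}.

\section{A Complete Calculus}\label{sec:calc}

In this section all inclusions are standard and all combinations are Pareto. We write $K\vdash F$ if $F$ is derivable from $K$ by the rules below. The first group is familiar and involves one operator at a time.

\begin{description}
\item[(ALC)] Infer any strict inclusion that follows in $\alc$ from derived strict inclusions.
\item[(Ref)] Infer $\tip_S(C)\isa C$.
\item[(LLE)] From $C\isa D$, $D\isa C$ and $\tip_S(C)\isa E$ infer $\tip_S(D)\isa E$.
\item[(RW)] From $\tip_S(C)\isa D$ and $D\isa E$ infer $\tip_S(C)\isa E$.
\item[(And)] From $\tip_S(C)\isa D$ and $\tip_S(C)\isa E$ infer $\tip_S(C)\isa D\sqcap E$.
\item[(Or)] From $\tip_S(C)\isa E$ and $\tip_S(D)\isa E$ infer $\tip_S(C\sqcup D)\isa E$.
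\item[(Bot)] From $\tip_S(C)\isa\bot$ infer $C\isa\bot$.
\end{description}
The two mixed rules apply whenever $\emptyset\ne R\subseteq S$.
\begin{description}
\item[(CM)] From $\tip_S(C)\isa D$ and $\tip_R(C)\isa E$ infer $\tip_R(C\sqcap D)\isa E$.
\item[(MT)] From $\tip_S(C\sqcap D)\isa E$ and $\tip_R(C)\isa\neg E$ infer $\tip_R(C)\isa\neg D$.
\end{description}
For $R=S$ these are cautious monotonicity and a derived rule of the KLM system.

\begin{example}
Suppose that birds that are typical as to flying do fly, and that globally typical penguins do not. Since penguins are birds, (MT) shows that birds that are typical as to flying are not penguins.
\end{example}

\begin{theorem}\label{thm:complete}
Let $K$ and $F$ be standard, with Pareto operators over any finite set of aspects. Then $K\models F$ if and only if $K\vdash F$.
\end{theorem}

We prepare the completeness proof with two lemmas. Fix $K$ and $F$ with $K\not\vdash F$, and let $\sub$ be the set of their $\alc$ subconcepts. Here a \emph{type} is a conjunction containing either $E$ or $\neg E$ for each $E\in\sub$. Let $W$ be the set of types $w$ with $K\not\vdash w\isa\bot$. It is nonempty, as otherwise everything would be derivable.

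We identify a set $X\subseteq W$ with its disjunction. Each $E\in\sub$ is derivably equivalent to a set $[E]\subseteq W$, and $K\vdash X\isa Y$ iff $X\subseteq Y$. By (Ref), (And) and (RW), there is a least $Y\subseteq W$ with $K\vdash\tip_S(X)\isa Y$. Call it $\mu_S(X)$. For $\emptyset\ne R\subseteq S$, the rules (Bot), (Or), (CM) and (MT) give, respectively:
\begin{enumerate}
\item[($\mu$1)] $\mu_S(X)\subseteq X$, and $\mu_S(X)\ne\emptyset$ if $X\ne\emptyset$;
\item[($\mu$2)] $\mu_S(X\cup Y)\subseteq\mu_S(X)\cup\mu_S(Y)$;
\item[($\mu$3)] if $\mu_S(X)\subseteq Y\subseteq X$, then $\mu_R(Y)\subseteq\mu_R(X)$;
\item[($\mu$4)] if $Y\subseteq X$ and $Y$ meets $\mu_R(X)$, then $\mu_S(Y)$ meets $\mu_R(X)$.
\end{enumerate}
For ($\mu$4), apply (MT) with $C=X$, $D=Y$ and $E=\mu_S(Y)$.

The next definition describes syntactically the sets of types that can fill an initial part of a model with respect to the aspects in $R$.

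\begin{definition}[Closed sets and steps]
Let $R\subseteq\asp$, possibly empty. A set $U\subseteq W$ is \emph{$R$-closed} if, for every nonempty $S\supseteq R$ and every $X$ that meets $U$, also $\mu_S(X)$ meets $U$. For $R\neq\emptyset$, an \emph{$R$-step} is a pair $L\subseteq U$ of $R$-closed sets with $U\setminus L\subseteq\mu_R(W\setminus L)$.
\end{definition}

The sets $\emptyset$ and $W$ are $R$-closed, and so are unions of $R$-closed sets. An $R$-closed set is $R'$-closed for every $R'\supseteq R$.

\begin{lemma}\label{lem:closed}
Let $R\ne\emptyset$.
\begin{enumerate}
\item[(a)] If $L$ is the largest $R$-closed set disjoint from $X$, then $\mu_R(X)\subseteq\mu_R(W\setminus L)$.
\item[(b)] If $L\subsetneq U$ are $R$-closed and no $R$-closed set lies strictly between them, they form an $R$-step.
\item[(c)] If $L$ is $R$-closed, then $L$ and $L\cup\mu_R(W\setminus L)$ form an $R$-step.
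\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a maximal $Y$ such that $X\subseteq Y\subseteq W\setminus L$ and $\mu_R(X)\subseteq\mu_R(Y)$. Suppose that $W\setminus Y$ is not $R$-closed. Then there are $S\supseteq R$ and $Z\not\subseteq Y$ with $\mu_S(Z)\subseteq Y$. As $\mu_S(Z)$ misses the $R$-closed set $L$, so does $Z$. By ($\mu$1) and ($\mu$2), $\mu_S(Y\cup Z)\subseteq Y$. By ($\mu$3), $\mu_R(Y)\subseteq\mu_R(Y\cup Z)$, contradicting maximality. So $W\setminus Y$ is $R$-closed and disjoint from $X$, whence $Y=W\setminus L$.

(b) Let $w\in U\setminus L$ and $X=(W\setminus U)\cup\{w\}$. As $U$ is $R$-closed, $w\in\mu_R(X)$. The largest $R$-closed set disjoint from $X$ lies between $L$ and $U\setminus\{w\}$, so it is $L$. Now apply (a).

(c) Let $S\supseteq R$, and let $X$ meet $L\cup\mu_R(W\setminus L)$. If $X$ meets $L$, so does $\mu_S(X)$. Otherwise $\mu_S(X)$ meets $\mu_R(W\setminus L)$ by ($\mu$4).
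\qed
\end{proof}

A \emph{configuration} is a finite set $P\subseteq W\times\nat^\asp$. The first component of a pair is its \emph{label}. We say that $P$ is \emph{$S$-sound over $L$} if
\begin{quote}
for all $(w,v)\in P$ and $X\subseteq W\setminus L$ with $w\in X\setminus\mu_S(X)$, there is $(w',v')\in P$ with $w'\in X$ and $v'<_Sv$.
\end{quote}
Translating all vectors by the same amount preserves this property. We use two observations.

\emph{Steps.} If $L\subseteq U$ is an $R$-step, every configuration with labels in $U\setminus L$ is $R$-sound over $L$. Indeed, if $w\in\mu_R(W\setminus L)$ and $w\in X\subseteq W\setminus L$, then $w\in\mu_R(X)$ by ($\mu$1) and ($\mu$2).

\emph{Stacking.} Let $L_0\subseteq\dots\subseteq L_p$. Suppose that $P_j$ has label set $L_j\setminus L_{j-1}$, is $S$-sound over $L_{j-1}$, and has all coordinates outside $J\subseteq\asp$ equal to $0$. To \emph{stack along $J$}, translate the $P_j$ in the coordinates of $J$ so that earlier blocks lie strictly below later ones in all these coordinates, and take the union. If $S$ meets $J$, the union is $S$-sound over $L_0$. To see this, consider a pair in $P_j$ and a set $X\subseteq W\setminus L_0$. If $X$ meets $L_{j-1}$, an earlier block supplies the required pair. Otherwise $P_j$ does.

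\begin{lemma}\label{lem:cycle}
Let $R\subseteq\asp$, and let $L\subseteq U$ be $R$-closed. There is a configuration with label set $U\setminus L$, with all coordinates in $R$ equal to $0$, that is $S$-sound over $L$ for every $S\supsetneq R$. It has at most $|\asp\setminus R|!\cdot|U\setminus L|$ elements.
\end{lemma}

\begin{proof}
By induction on $n=|\asp\setminus R|$. For $n=0$, give each label the zero vector. Otherwise let $\asp\setminus R=\{a_0,\dots,a_{n-1}\}$, with indices modulo $n$.

For each $i$, put $R_i=R\cup\{a_i\}$ and choose a maximal chain of $R_i$-closed sets from $L$ to $U$. Consecutive members form $R_i$-steps by Lemma~\ref{lem:closed}(b). For each step, the induction hypothesis gives a configuration that is $S$-sound over the lower set for all $S\supsetneq R_i$. By the observation on steps, this also holds for $S=R_i$. Stack these configurations along $\asp\setminus R$. The result $Q_i$ has label set $U\setminus L$, is $0$ on $R$, and is $S$-sound over $L$ for all $S\supseteq R_i$.

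We now arrange the $Q_i$ in a cycle. Let $H$ exceed all their entries. Translate $Q_i$ by $H\cdot((j-i)\bmod n)$ in each coordinate $a_j$. Then $Q_{i+1}$ lies strictly below $Q_i$ in every coordinate $a_j$ with $j\ne i$. Take the union of the $Q_i$, which has the required size.

Let $S\supsetneq R$ and $(w,v)\in Q_i$. If $a_i\in S$, then $Q_i$ is $S$-sound over $L$. If $a_i\notin S$, then $Q_{i+1}$ contains a pair $(w,v')$ with the same label, and $v'<_Sv$. This pair serves for every $X$ containing $w$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:complete}]
\emph{Soundness.} The first group of rules is sound for every well-founded strict order. For the mixed rules, note that each $z\in B^I$ has some $y\in\tip_S(B)^I$ with $r(y)\le r(z)$ on $S$, and hence on $R$.

For (CM), let $x\in\tip_R(C\sqcap D)^I$. If some $z\in C^I$ had $z<_Rx$, then some $y\in\tip_S(C)^I\subseteq(C\sqcap D)^I$ would have $y<_Rx$. So $x\in\tip_R(C)^I\subseteq E^I$.

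For (MT), suppose $x\in\tip_R(C)^I\cap D^I$. Take $y\in\tip_S(C\sqcap D)^I$ with $r(y)\le r(x)$ on $R$. Then $y\in\tip_R(C)^I$, so $y$ satisfies both $E$ and $\neg E$.

\emph{Completeness.} We first show that a configuration with label set $W$ that is $S$-sound over $\emptyset$ for all $S$ yields a model of $K$. Its pairs are the domain, the vectors are the ranks, and the labels interpret the concept names. Let $y$ be a $\rho$-successor of $x$ unless, for some $\exists\rho.E\in\sub$, the label of $x$ contains $\neg\exists\rho.E$ and the label of $y$ contains $E$.

By (ALC), each $w\in W$ is realized in an $\alc$ model of $\{t\isa\bot\mid t\text{ a type},\ t\notin W\}$. So $w$ respects the Boolean connectives, and its existential restrictions have suitable successor types in $W$. By induction, an element satisfies $E\in\sub$ iff its label is in $[E]$. The strict inclusions of $K$ therefore hold. If $\tip_S(C)\isa D$ is in $K$, then $\mu_S([C])\subseteq[D]$, and it holds by (\ref{eq:wit}).

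Lemma~\ref{lem:cycle} with $R=L=\emptyset$ and $U=W$ gives such a configuration $P^*$. If $F$ is strict, $P^*$ refutes it.

Let $F$ be $\tip_R(C)\isa D$, and choose $w_0\in\mu_R([C])\setminus[D]$. Let $L$ be the largest $R$-closed set disjoint from $[C]$, and put $U=L\cup\mu_R(W\setminus L)$. By Lemma~\ref{lem:closed}(a), $w_0\in U\setminus L$. Take a maximal chain of $R$-closed sets from $\emptyset$ to $L$, and append $U$. By Lemma~\ref{lem:closed}(b,c), consecutive members form $R$-steps. Apply Lemma~\ref{lem:cycle} to each step and stack along $\asp$. The result $Q$ is $S$-sound over $\emptyset$ for all $S\supseteq R$. Labels in $[C]$ occur only in its last block, where the coordinates in $R$ are constant.

Translate $Q$ far enough upwards. For each $a\in R$, add a translate of $P^*$ that lies strictly above $Q$ in coordinate $a$ and strictly below $Q$ in all other coordinates. If $S\not\supseteq R$, choose $a\in R\setminus S$. The translate for $a$ contains every label and lies $<_S$-below all of $Q$. So the union is $S$-sound over $\emptyset$ for all $S$, and yields a model of $K$.

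No element of a translate of $P^*$ is $<_R$-below an element of $Q$. Hence the elements of $Q$ labelled $w_0$ belong to $\tip_R(C)\sqcap\neg D$.
\qed
\end{proof}

\begin{corollary}
For standard inclusions with Pareto operators, deciding $K\models F$ is \textsc{ExpTime}-complete, even when the aspects are part of the input.
\end{corollary}

\begin{proof}
Hardness is inherited from $\alc$. A strict query $C\isa D$ is equivalent to $\tip_\asp(C\sqcap\neg D)\isa\bot$, so let $F$ be $\tip_R(C)\isa D$. The countermodel above has at most $s=(k+1)!\,2^{|\sub|}$ elements, so its ranks can be taken below $s$.

For each $v\in\{0,\dots,s-1\}^\asp$, form all pairs $(t,u)$ with $u$ in this grid and $t$ a propositionally consistent type respecting the strict inclusions. Omit those with $C$ in $t$ and $u<_Rv$. Repeatedly delete pairs that lack a required role successor or a witness. A countermodel exists iff, for some $v$, a pair $(t,v)$ with $C$ and $\neg D$ in $t$ survives. This takes exponential time.
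\qed
\end{proof}

\section{Minimal Canonical Models and the Vector Closure}\label{sec:closure}

We now turn to nonmonotonic entailment. Let $K$ be standard, with arbitrary combinations. Let its typicality inclusions be $d_i:\tip_{G_i}(C_i)\isa D_i$ for $1\le i\le m$. For an $\alc$ concept $C$, put
\[
\Rk(C)=\{r(x)\mid x\in C^I\text{ in some model }\langle\Delta,r,I\rangle\text{ of }K\}.
\]
By (\ref{eq:wit}), a disjoint union of models, with ranks unchanged, is a model. A \emph{duplicate} of $x$ is a new element with the same concept names and role successors as $x$. It satisfies the same $\alc$ concepts. Adding a duplicate with a larger vector preserves $K$, so $\Rk(C)$ is upward closed. Its finitely many $\le$-minimal vectors take the place of $\mathit{rank}(C)$.

\begin{definition}[Minimal canonical model]
A model of $K$ is \emph{minimal canonical} if, for every $\alc$ concept $C$ and every $v\in\Rk(C)$, it has an instance $x$ of $C$ with $r(x)\le v$. We write $K\models_{\min}F$ if $F$ holds in all such models.
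\end{definition}

\begin{proposition}\label{prop:min}
Every satisfiable standard $K$ has a minimal canonical model. Any such model satisfies $C\isa D$ iff $\Rk(C\sqcap\neg D)=\emptyset$. It satisfies $\tip_G(C)\isa D$ iff
\begin{equation}\label{eq:min}
\text{for every minimal $v\in\Rk(C\sqcap\neg D)$ there is a minimal $u\in\Rk(C)$ with $u<_Gv$.}
\end{equation}
\end{proposition}

\begin{proof}
For existence, take the disjoint union of one model for each pair $(C,v)$ with $v\in\Rk(C)$. In a minimal canonical model, every minimal vector of $\Rk(B)$ is attained by an instance of $B$, and every instance of $B$ lies at or above such a vector. The claims follow from (\ref{eq:wit}) and (IM).
\qed
\end{proof}

So all minimal canonical models agree on standard inclusions. For $k=1$, condition (\ref{eq:min}) is the definition of rational closure. Three properties of rational closure carry over to any number of aspects.
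\begin{itemize}
\item The minimal consequences of $K$ include $K$ and are closed under $\models$, hence under the rules of Section~\ref{sec:calc}.
\item Knowledge bases with the same models have the same minimal consequences.
\item Adding a standard minimal consequence $F$ to $K$ does not change the standard minimal consequences. Indeed, a minimal canonical model of $K$ is also one of $K\cup\{F\}$.
\end{itemize}

Dickson's lemma gives no bound on the minimal vectors. Lowering one rank may force another one up, and we must control this trade-off. The next lemma is the counterpart of a bound for consumption games \cite[Lemma~6]{BCKN}, and we borrow from there the idea of an induction on sets of coordinates.

\begin{lemma}\label{lem:bound}
For every $\alc$ concept $C$, all entries of the minimal vectors of $\Rk(C)$ are smaller than $N=k(m+1)$.
\end{lemma}

\begin{proof}
Let $\Rk_J(C)$ be the projection of $\Rk(C)$ to $J\subseteq\asp$. We show by induction on $|J|$, for all $C$, that its minimal vectors have entries below $|J|(m+1)$. There is nothing to prove for $J=\emptyset$. Fix $a\in J$ and put $b=(|J|-1)(m+1)$.

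\smallskip\noindent\emph{Claim.} If $v$ is minimal in some $\Rk_J(C)$ and $v_a>b$, then some $\Rk_J(C_i)$ has a minimal vector $u$ with $u\le v$, $u\ne v$ and $u_a\ge v_a-1$.
\smallskip

The claim suffices. If $v_a\ge b+m+1$, we could apply it $m+1$ times. This would give two distinct comparable minimal vectors of the same $\Rk_J(C_i)$.

Suppose that the claim fails for $v$. Take a minimal canonical model, and let $H$ exceed all entries of the minimal vectors of $\Rk(C_1),\dots,\Rk(C_m)$. For every $x$ with $r(x)|_J=v$, add a duplicate $x'$. Its vector is obtained from $r(x)$ by subtracting $1$ in coordinate $a$ and adding $H$ in each coordinate outside $J$. One of these $x$ is an instance of $C$. So we contradict the minimality of $v$ if we show that the result is a model of $K$.

Let $x'$ violate $d_i$. Then $x$ violates $d_i$, and has a witness $y$ in the original model. If $r(y)|_J=v$, then $y'$ is a witness for $x'$.

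Otherwise put $J'=\{c\in J\mid r_c(y)\le v_c\}$. Choose a minimal $u\in\Rk_{J'}(C_i)$ with $u\le r(y)|_{J'}$. Some minimal vector of $\Rk(C_i)$ projects to $u$. Let $z\in C_i^I$ attain it. We check that, for each aspect $c$,
\[
\sgn(r_c(z)-r_c(x'))\le\sgn(r_c(y)-r_c(x)).
\]
\begin{itemize}
\item If $c\notin J$, the left side is $-1$ by the choice of $H$.
\item If $c\in J\setminus J'$, the right side is $1$.
\item If $c\in J'$ and $c\ne a$, then $r_c(z)\le r_c(y)$ and $r_c(x')=r_c(x)$.
\item If $c=a\in J'$, the left side is $-1$, because $u_a<v_a-1$. For $J'\ne J$, this follows from the induction hypothesis $u_a<b$. For $J'=J$, we have $u\le v$ and $u\ne v$, so it follows from the failure of the claim.
\end{itemize}
By (IM), $z$ is a witness for $x'$.
\qed
\end{proof}

We can now replace the sequence $E_0,E_1,\dots$ of rational closure by a family indexed by the grid $V=\{0,\dots,N-1\}^\asp$.

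\begin{definition}[Vector closure]
We maintain a strict TBox $\mathcal S$ and sets $E_v\subseteq\{d_1,\dots,d_m\}$ for $v\in V$. Let $\tilde E_v$ be the conjunction of the concepts $\neg C_i\sqcup D_i$ with $d_i\in E_v$. A concept $C$ is \emph{possible at $v$} if $C\sqcap\tilde E_v$ is satisfiable with respect to $\mathcal S$ in $\alc$.

Initially $\mathcal S$ is the strict part of $K$ and all $E_v$ are empty. Apply the following rules until nothing changes.
\begin{enumerate}
\item[(i)] If $C_i$ is possible at no $u\in V$ with $u<_{G_i}v$, add $d_i$ to $E_v$.
\item[(ii)] If $C_i$ is possible at no $u\in V$, add $C_i\isa\bot$ to $\mathcal S$.
\end{enumerate}
The \emph{vector closure} of $K$ contains $C\isa D$ if $C\sqcap\neg D$ is possible at no $v\in V$. It contains $\tip_G(C)\isa D$ if, whenever $C\sqcap\neg D$ is possible at $v\in V$, the concept $C$ is possible at some $u\in V$ with $u<_Gv$.
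\end{definition}

\begin{theorem}\label{thm:closure}
Let $K$ and $F$ be standard, with arbitrary combinations. Then $K\models_{\min}F$ if and only if $F$ is in the vector closure of $K$. This is decided with $O((m+1)^2N^{2k})$ $\alc$ satisfiability tests of linear size, where $N=k(m+1)$. The problem is \textsc{ExpTime}-complete. For fixed $k$ and $\el$ concepts it is in \textsc{PTime}.
\end{theorem}

\begin{proof}
We show that, when the construction stops, $C$ is possible at $v\in V$ iff $v\in\Rk(C)$. The first statement then follows from Proposition~\ref{prop:min} and Lemma~\ref{lem:bound}. (If $K$ is unsatisfiable, both sides of that statement hold trivially.)

The construction has the following invariant: every model of $K$ satisfies $\mathcal S$, and its elements with vector $v\in V$ satisfy $\tilde E_v$. The invariant implies that each concept $B$ is possible at all $u\in V\cap\Rk(B)$. To see that rule (i) preserves it, let an element with vector $v$ violate $d_i$. It has a witness, so some minimal $u\in\Rk(C_i)$ satisfies $u<_{G_i}v$. By Lemma~\ref{lem:bound}, $u\in V$. So the rule does not add $d_i$ to $E_v$. Likewise, rule (ii) applies only when $\Rk(C_i)$ is empty. This proves the ``if'' direction.

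Conversely, let $C$ be possible at $v$ at the end. For each $B\in\{C,C_1,\dots,C_m\}$ and each $u\in V$ at which $B$ is possible, take an $\alc$ model of $\mathcal S$ with a distinguished instance of $B\sqcap\tilde E_u$. Give this element the vector $u$, and give all other elements the vector $(N,\dots,N)$. We check (\ref{eq:wit}) in the disjoint union of these models.

If a distinguished element with vector $u$ violates $d_i$, then $d_i\notin E_u$. By rule (i), $C_i$ is possible at some $u'<_{G_i}u$, which provides a witness. If another element violates $d_i$, then $C_i\isa\bot$ is not in $\mathcal S$. By rule (ii), $C_i$ is possible at some $u'\in V$, and $u'<_{G_i}(N,\dots,N)$. So the union is a model of $K$, and $v\in\Rk(C)$.

There are at most $m(N^k+1)$ additions. Finding the next one takes $mN^k$ tests, and the query takes $2N^k$ more. The total time is exponential, and hardness is inherited from $\alc$.

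For $\el$, take a fresh concept name $X$. Add to $\mathcal S$ the inclusions $X\isa C$ and $X\sqcap C_i\isa D_i$ for $d_i\in E_v$. Then $C\sqcap\neg D$ is possible at $v$ iff this $\el$ TBox does not entail $X\isa D$. The case $D=\bot$ tests $C$ itself.
\qed
\end{proof}

The construction handles the motivating examples of \cite{GG18} with Pareto operators alone.

\begin{example}\label{ex:baby}
Let $\mathit{Baby}\isa\mathit{Penguin}\isa\mathit{Bird}$, and take five defaults: (1) birds fly; (2) penguins do not fly; (3) penguins are black; (4) baby penguins are not black; (5) birds have nice feathers. Following \cite{GG18}, each consequent is an aspect, and default $i$ is imposed both as $\tip_{\{i\}}(C_i)\isa D_i$ and as $\tip_\asp(C_i)\isa D_i$.

An element violating default $i$ has a positive $i$th coordinate and lies above an instance of $C_i\sqcap D_i$. This gives the following least vectors, all of which are attained:
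\[
\begin{array}{llll}
\mathit{Bird}&(0,0,0,0,0)\qquad&\mathit{Baby}\sqcap\mathit{Fly}&(1,1,1,0,0)\\
\mathit{Penguin}\ &(1,0,0,0,0)&\mathit{Baby}\sqcap\neg\mathit{Nice}\ &(1,0,1,0,1)\\
\mathit{Baby}&(1,0,1,0,0)
\end{array}
\]
Hence $\tip_\asp(\mathit{Baby})\isa\neg\mathit{Fly}\sqcap\mathit{Nice}$ is in the vector closure. In \cite{GG18}, the conclusion about flying requires an extra specificity condition. Here it follows from minimizing the vectors.
\end{example}

\subsection{Comparison with the MP-Closure}

The MP-closure can distinguish logically equivalent knowledge bases: merging the two defaults about birds into one blocks the inheritance of nice feathers. In our language the choice of aspects is part of the meaning of a knowledge base, and the closure depends only on that meaning.

The ordering behind the MP-closure is also available. Give each default its own aspect $i$, impose only $\tip_{\{i\}}(C_i)\isa D_i$, and add $C_i\isa\bot$ when $\mathit{rank}(C_i)=\infty$. The least vector of a type is then the indicator vector of the defaults it violates. Querying with the prioritized combination in which defaults of higher rank are more specific compares these sets of defaults as in \cite{GG18,GG21}.

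This encoding needs unboundedly many aspects. In that case no polynomial-time procedure with classical entailment tests can be expected: for role-free knowledge bases it would collapse the polynomial hierarchy.

\begin{proposition}
When the aspects are part of the input, satisfiability of standard role-free knowledge bases with Pareto operators is $\Pi^p_2$-hard.
\end{proposition}

\begin{proof}
Given $\forall p_1\dots p_n\exists\bar q\,\varphi$, take the literals over $p_1,\dots,p_n$ as aspects. For a literal $\ell$ over $p_i$, let $S(\ell)$ consist of $\ell$ and all literals over $p_1,\dots,p_{i-1}$. Let $K$ contain $\top\isa\varphi$ and all inclusions $\tip_{S(\ell)}(\top)\isa\ell$.

Suppose that $K$ has a model, and let $\ell_1,\dots,\ell_n$ be an assignment. Take an element whose ranks are lexicographically least for the order $\ell_1,\neg\ell_1,\ell_2,\neg\ell_2,\dots$. It is minimal for every $S(\ell_i)$, so it satisfies $\varphi$ and all the $\ell_i$.

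Conversely, suppose that the formula is true. For each assignment take one element extending it to a model of $\varphi$. Let $r_\ell$ be $0$ where $\ell$ holds and $1$ elsewhere. If an element falsifies $\ell$, flipping that variable gives a witness.
\qed
\end{proof}

\section{Typicality on the Right of Inclusions}\label{sec:undec}

Inclusions $C\isa\tip_S(D)$ express statements such as ``robins are typical birds as to flying and feathers''. They change the picture completely.

\begin{theorem}\label{thm:undec}
With three aspects, entailment is $\Pi^0_1$-complete, hence undecidable and not recursively axiomatizable. This holds already for queries $C\isa\bot$ and knowledge bases with inclusions of the forms
\[
C\isa D,\qquad\tip_S(C)\isa D,\qquad C\isa\tip_S(D),
\]
where $|S|=2$ and $C,D$ are Boolean combinations of concept names.

With two aspects and Pareto operators, entailment is in co-\textsc{NExpTime}, even with roles and arbitrary nesting.
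\end{theorem}

Both upper bounds follow from Proposition~\ref{prop:fmp}. For the lower bound we reduce Post's correspondence problem. An antichain for two aspects is linearly ordered up to ties, so it spells a word. Passing through the three pairs of aspects lets us compare one part of this word with the reversal of another.

Let the aspects be $1,2,3$, and write $12$ for $\{1,2\}$, and so on. For disjoint concepts $C,D$ we use the abbreviations
\[
\begin{array}{ll}
\mathit{flat}_S(C):&C\isa\tip_S(C),\\
\mathit{some}_S(C,D):\quad&\tip_S(C\sqcup D)\isa D,\\
\mathit{none}_S(C,D):&C\isa\tip_S(C\sqcup D).
\end{array}
\]
The first says that $C^I$ is a $<_S$-antichain. For $S=\{i,j\}$, this means that $r_i(x)<r_i(y)$ iff $r_j(x)>r_j(y)$, for all $x,y\in C^I$. By well-foundedness, the second says that every instance of $C$ has an instance of $D$ $<_S$-below it. The third says that $C^I$ is a $<_S$-antichain and that no instance of $C$ has an instance of $D$ $<_S$-below it.

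For families $(C_\lambda)$ and $(D_\lambda)$, let $\mathit{link}_S(C,D)$ consist of $\mathit{some}_S(C_\lambda,D_\lambda)$ and $\mathit{none}_S(C_\lambda,D_{\lambda'})$, for all $\lambda$ and all $\lambda'\ne\lambda$.

\begin{lemma}\label{lem:link}
Let $S=\{i,j\}$ and suppose that $\mathit{link}_S(C,D)$ holds. Let $x\in C_\lambda^I$ and $x'\in C_{\lambda'}^I$, where $\lambda\ne\lambda'$, $r_i(x)<r_i(x')$ and $r_j(x)>r_j(x')$. If $y\in D_\lambda^I$ and $y'\in D_{\lambda'}^I$ satisfy $y<_Sx$ and $y'<_Sx'$, then $r_i(y)<r_i(y')$ and $r_j(y)>r_j(y')$.
\end{lemma}

\begin{proof}
We have $r_i(y)\le r_i(x)<r_i(x')$, but not $y<_Sx'$. Hence $r_j(y)>r_j(x')\ge r_j(y')$. The other inequality is symmetric.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:undec}]
Let $(u_i,v_i)_{i\le n}$ be an instance with nonempty words. Insert a new symbol $\#$ after every letter. This preserves the solutions, and no concatenation now has two equal adjacent letters. Let $\Lambda$ be the resulting alphabet, together with a new symbol $\$$. For a word $w$, let $\red(w)$ be obtained by replacing each maximal block of equal letters with a single letter.

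The alphabet $\Gamma$ consists of a start letter $\triangleright$, \emph{tile letters} $(i,j)$ for $1\le j\le|u_iv_i|$, and a copy $\bar\lambda$ of each $\lambda\in\Lambda$. \emph{Tile $i$} is the word $(i,1)\cdots(i,|u_iv_i|)$. Let $\mathit{Last}$ be the set of last letters of tiles. Put
\[
\mathit{Pred}(i,1)=\mathit{Last}\cup\{\triangleright\},\qquad\mathit{Pred}(i,j)=\{(i,j-1)\}\quad\text{for }j>1.
\]
Note that $\gamma\notin\mathit{Pred}(\gamma)$.

Define partial maps $f,g,h$ from $\Gamma$ to $\Lambda$ as follows. We let $f(\triangleright)=g(\triangleright)=\$$ and $h(\bar\lambda)=\lambda$. The letter $(i,j)$ is sent to the $j$th letter of $u_iv_i$, by $f$ if $j\le|u_i|$ and by $g$ otherwise. In all other cases the maps are undefined. On words, they erase the letters on which they are undefined.

The concept names are $\gamma$ and $Y_\gamma$ for $\gamma\in\Gamma$, and $P^e_\lambda$ and $Q^e_\lambda$ for $\lambda\in\Lambda$ and $e\in\{(f,h),(h,f),(g,h),(h,g)\}$. A set of names stands for its disjunction. The knowledge base $K$ says that all these names are disjoint, and contains:
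\begin{enumerate}
\item[(A1)] $\mathit{flat}_{12}(\Gamma)$, $\mathit{flat}_{23}(\Gamma)$ and $\tip_{13}(\Gamma)\isa\mathit{Last}$;
\item[(A2)] $\mathit{some}_{12}(\gamma,Y_\gamma)$ and $\mathit{none}_{12}(\Gamma\setminus\{\gamma\},Y_\gamma)$, for each $\gamma\in\Gamma$;
\item[(A3)] $\mathit{some}_{23}(Y_\gamma,\mathit{Pred}(\gamma))$ and $\mathit{none}_{23}(Y_\gamma,\Gamma\setminus\mathit{Pred}(\gamma))$, for each tile letter $\gamma$;
\item[(A4)] for each $e=(\phi,\psi)$, the inclusions $\mathit{flat}_{13}(\bigsqcup_\lambda P^e_\lambda)$, $\mathit{flat}_{23}(\bigsqcup_\lambda Q^e_\lambda)$ and
\[
\mathit{link}_{12}(\phi^{-1},P^e),\qquad\mathit{link}_{13}(P^e,Q^e),\qquad\mathit{link}_{23}(Q^e,\psi^{-1}),
\]
where $\phi^{-1}$ is the family $(\phi^{-1}(\lambda))_{\lambda\in\Lambda}$, and similarly for $\psi$.
\end{enumerate}
We show that the instance has a solution iff $K\not\models\Gamma\isa\bot$.

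\smallskip\noindent\emph{From a solution to a model.} Let $z$ be the common word of a solution. Let $w$ consist of the copy of the reversal of $\$z$, then $\triangleright$, then the tiles of the solution. Thus $f(w)=g(w)$ is the reversal of $h(w)$. For each position $p$ of $w$, create elements
\[
x_p\in w_p^I\text{ at }(-3p,\,3p,\,-3p),\qquad y_p\in Y_{w_p}^I\text{ at }(-3p,\,3p-1,\,-3p+3).
\]
For each $e=(\phi,\psi)$, there is a decreasing bijection $p\mapsto q$ from the positions where $\phi$ is defined to those where $\psi$ is defined, with $\phi(w_p)=\psi(w_q)$. Writing $\lambda$ for this letter, create
\[
s^e_p\in(P^e_\lambda)^I\text{ at }(-3p,\,3p-1,\,-3q+2),\qquad t^e_p\in(Q^e_\lambda)^I\text{ at }(-3p,\,3q,\,-3q+1).
\]
Add a constant to make all entries nonnegative. Comparing coordinates gives:
\begin{itemize}
\item each of $y_{p'}<_{12}x_p$, $s^e_{p'}<_{12}x_p$ and $t^e_{p'}<_{13}s^e_p$ holds iff $p'=p$;
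\item $x_{p'}<_{23}y_p$ iff $p'=p-1$, and $x_{p'}<_{23}t^e_p$ iff $p'=q$.
\end{itemize}
The $x_p$ form an antichain for $12$ and for $23$, and only the last one is minimal for $13$. The $y_p$ form an antichain for $23$. Since $p\mapsto q$ is decreasing, the $s^e_p$ form an antichain for $13$, and the $t^e_p$ form one for $23$. So (A1)--(A4) hold.

\smallskip\noindent\emph{From a model to a solution.} Take a model with $\Gamma^I\ne\emptyset$. By (A1), on $\Gamma^I$ the rank $r_2$ determines $r_1$ and $r_3$, and both strictly decrease as $r_2$ increases. In particular only finitely many vectors occur. By (A2), elements of $\Gamma^I$ with the same vector carry the same letter. Listing the vectors by increasing $r_2$ gives a word $w\in\Gamma^+$. By (A1), it ends with a letter in $\mathit{Last}$.

We first show that every tile letter $\gamma$ in $\red(w)$ is immediately preceded by a letter in $\mathit{Pred}(\gamma)$. Let $x\in\gamma^I$. By (A2) and (A3), there are $y\in Y_\gamma^I$ and $z\in\mathit{Pred}(\gamma)^I$ with $y<_{12}x$ and $z<_{23}y$. Then $r_2(z)\le r_2(x)$, and the letters of $z$ and $x$ differ, so $z$ precedes $x$. Let $z'$ be at the last position before $x$ whose letter is not $\gamma$. We have $r_1(y)\le r_1(x)<r_1(z')$, and (A2) forbids $y<_{12}z'$. Hence $r_2(z')<r_2(y)$. Also $r_3(z')\le r_3(z)\le r_3(y)$. So $z'<_{23}y$, and $z'\in\mathit{Pred}(\gamma)^I$ by (A3).

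Reading backwards, it follows that $\red(w)$ ends with $\triangleright$ followed by a nonempty sequence of complete tiles $i_1,\dots,i_l$.

Next fix $e=(\phi,\psi)$. Choose one element of $\Gamma^I$ for each maximal block of equal letters of $\phi(w)$. Along this sequence $r_2$ increases, $r_1$ decreases, and consecutive $\phi$-values differ. We apply the three links of (A4) in turn, using Lemma~\ref{lem:link} on consecutive terms. Each link preserves the sequence of labels in $\Lambda$.
\begin{itemize}
\item The first gives elements of the $P^e_\lambda$ along which $r_1$ decreases. By flatness for $13$, $r_3$ increases along them.
\item The second gives elements of the $Q^e_\lambda$ along which $r_3$ increases. By flatness for $23$, $r_2$ decreases along them.
\item The third gives elements of the $\psi^{-1}(\lambda)$ along which $r_2$ decreases.
\end{itemize}
Thus $\red(\phi(w))$ is a subsequence of the reversal of $\psi(w)$. Its adjacent letters differ, so it is also a subsequence of the reversal of $\red(\psi(w))$. The same holds with $\phi$ and $\psi$ exchanged. Comparing lengths, each of the two reduced words is the reversal of the other.

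Hence $\red(f(w))$ and $\red(g(w))$ both equal the reversal of $\red(h(w))$. Their suffixes after the last $\$$ are $u_{i_1}\cdots u_{i_l}$ and $v_{i_1}\cdots v_{i_l}$. So $i_1,\dots,i_l$ is a solution.
\qed
\end{proof}

The reduction needs several combined operators. With single-aspect operators and one global operator, Proposition~\ref{prop:fmp} gives decidability for any number of aspects.

\section{Related Work}\label{sec:related}

For one aspect, Theorem~\ref{thm:complete} is the DL form of the completeness of the KLM postulates for ranked entailment \cite{KLM,LM}, and Theorem~\ref{thm:closure} characterizes rational closure \cite{CS,AIJ15}. Reading the postulates as properties of a choice function is standard \cite{Lehmann01}. We know of no earlier completeness theorem for interacting Pareto typicality operators.

Aspect-indexed rankings come from \cite{Gliozzi,GG18}. The MP-closure later received an exact semantics built on top of the rational closure ranking, and a weaker skeptical variant that needs polynomially many tests \cite{GG20,GG21}. Like lexicographic closure \cite{Lehmann95}, these constructions work with sets of defaults as they are written. In the concept-wise semantics of Giordano and Theseider Dupr\'e \cite{GTD}, each ranking is obtained by counting satisfied defaults, and the rankings are merged by one prioritized combination. The resulting models need not satisfy the typicality inclusions. In the vector closure, inclusions about single aspects and about combinations all constrain the same rankings, and all of them hold.

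Fern\'andez Gil \cite{Gil} studies several typicality operators over unrelated partial orders, with a minimization in the style of circumscription. Concept satisfiability is then complete for $\textsc{NExp}^{\textsc{NP}}$. Britz and Varzinczak \cite{BV} define a rational closure for preferences indexed by contexts. Neither language has operators for combinations of the preferences. Typicality on the right of implications, for one ranking, is studied in \cite{PTL}.

Prioritized combinations are analysed in general by Andr\'eka, Ryan and Schobbens \cite{ARS}. Requiring a witness resembles a move in the consumption games of Br\'azdil, Chatterjee, Ku\v{c}era and Novotn\'y \cite{BCKN}: some coordinates decrease while others may be reloaded. Their bound is stated in terms of the number of game states. Lemma~\ref{lem:bound} depends only on the numbers of aspects and of typicality inclusions, although there are exponentially many types.

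Finite satisfiability of two-variable first-order logic with two total preorders is undecidable \cite{SZ}. Our Pareto language is a small fragment of two-variable logic with total preorders, since it can only test minimality. Theorem~\ref{thm:undec} shows that for this fragment the threshold is three.

\section{Conclusions}\label{sec:concl}

For standard TBoxes, the theory of a single ranking extends to many aspects. Two mixed rules account for all interactions between Pareto operators. For arbitrary combinations, rational closure has an exact counterpart with the complexity of $\alc$. When typicality is also allowed on the right, three aspects rule out both a decision procedure and a complete effective calculus for entailment.

We have not treated ABoxes. It also remains open how to axiomatize the prioritized combinations, and which families of sets of aspects keep the unrestricted language decidable.

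\end{document}
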